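\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Globally Optimal Approximation of Multipartite Quantum States by bi-PPT Mixtures with Iteration Complexity Independent of the Local Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation, in Frobenius norm, of an $n$-partite state of total dimension $D$ by convex combinations of states with a positive partial transpose across some bipartition (bi-PPT states). Fan, Han and Chen reach an $\epsilon$-stationary point of a penalized model in $O(1/\epsilon^2)$ iterations. We solve the original problem. With the same order of cost per iteration, our method returns an exactly feasible decomposition, and a certificate that it is within $\epsilon$ of the global optimum, after $O(n\min\{D^{3/4}/\epsilon,\,1/\epsilon^3\})$ iterations. The implied constant is absolute. The main ingredient is a dimension-free error bound: if the negative part of the partial transpose of a state has norm $\nu$, then the state is within $10\nu^{1/3}$ of a PPT state. A second, randomized method finds an $\epsilon$-optimal decomposition with $2^nD\poly(1/\epsilon)$ operations in total. For fixed $n$ and $\epsilon$, this is the square root of the input size, and the dependence on $D$ is optimal.
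\end{abstract}

\noindent\textbf{Keywords:} entanglement, bi-PPT quantum state, error bound, primal-dual method, iteration complexity

\section{Introduction}

Positivity of the partial transpose (PPT) is the basic computable necessary condition for separability \cite{peres}. Jungnitsch, Moroder and G\"uhne \cite{jmg} extended it to many parties: a state that is not a convex combination of bi-PPT states is genuinely multipartite entangled, and a fully decomposable witness detects it. Unlike separability, which is NP-hard \cite{gharibian}, this condition is a semidefinite program. The difficulty is its size. For $n$ parties there are $m=2^{n-1}-1$ matrix variables, and their order $D$ is itself exponential in $n$.

Fan, Han and Chen \cite{fhc} considered the problem of finding the nearest such combination. They proposed a linearized proximal alternating direction method of multipliers (LPADMM), which uses $2m$ spectral projections per iteration. They proved that it converges to a stationary point of a nonconvex penalized model and reaches $\epsilon$-stationarity in $O(1/\epsilon^2)$ iterations. They left open both global optimality and the treatment of the unpenalized problem. These gaps matter: a decomposable state can have a stationary point with error close to $1/2$ (Example \ref{ex:stat}).

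General convex methods attain the global optimum, but their bounds grow with the dimension. Interior-point methods \cite{nn} take $O(\sqrt{mD})$ Newton steps per digit, each with about $mD^2$ unknowns. The exact penalty method of Kundu, Bach and Bhattacharyya \cite{kbb} takes $O(1/\epsilon)$ projection steps. Its constant depends on a linear regularity constant of the constraints, for which their general estimate is of order $D$ in the case of PPT states. ADMM for semidefinite programs converges linearly under strict complementarity \cite{kjy}, but this rate is local and depends on the instance. On the geometric side, Verstraete, Dehaene and De Moor \cite{vdd} used the spectrum of the partial transpose to bound the distance to the PPT states from below. We are not aware of an earlier converse that is uniform in the dimension.

For separable states, constant accuracy in Frobenius norm was recently achieved in polynomial time, for two parties in \cite{malavolta,jwx} and for full separability by Bernasconi and Malavolta \cite{bm}. The classical algorithm of \cite{bm} takes time $D^{O_\epsilon(1)}$. That paper also shows that local spectral filters reduce the dimension of a separable state at a small cost in Frobenius norm, and this is the closest precedent for the filters used below. We must handle PPT states, which need not be mixtures of product states, as well as states that are only approximately PPT.

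In this work we prove three results.
\begin{itemize}
\item An approximately PPT state can be rounded to a PPT state with an error that does not depend on the dimension (Theorem \ref{thm:eb}).
\item A primal-dual method with $2m$ spectral projections per iteration finds a feasible, certified, globally $\epsilon$-optimal decomposition in $O(n\min\{D^{3/4}/\epsilon,1/\epsilon^3\})$ iterations (Theorem \ref{thm:main}). On a fixed system the rate is $O(1/\epsilon)$. At fixed accuracy the count is linear in $n$, whereas the global bounds quoted above are exponential in $n$.
\item A low-rank method solves the problem with $mD\poly(1/\epsilon)$ operations (Theorem \ref{thm:fast}). For fixed $\epsilon$ and large $D$, this is less than the $O(mD^3)$ cost of one LPADMM iteration.
\end{itemize}
The primal-dual method combines the extrapolation of Chambolle and Pock \cite{cp} with a dilated proximal step \cite{hoda}. It weights each multiplier by its mixing probability, an idea taken from Sherman's method for box-simplex games \cite{sherman,jt}. The low-rank method combines a compression lemma for PPT states with standard tools \cite{gilbert,blackwell,dm,liberty}.

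Section \ref{sec:pre} fixes the notation. Section \ref{sec:method} presents the method and states the theorems. Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Convex Combination of bi-PPT States}

Consider $\mathbb{C}^{d_1}\otimes\cdots\otimes\mathbb{C}^{d_n}$ with $n\ge2$, all $d_j\ge2$, and $D=d_1\cdots d_n$. Let $\D$ be its set of states, that is, of positive semidefinite matrices with unit trace. Number the bipartitions, or cuts, by $i=1,\dots,m$, and let $\Gamma_i$ be the transposition of one side of cut $i$. The set of bi-PPT mixtures is
\[
\M=\Big\{\sum_{i=1}^m y_i\alpha_i:\ y_i\ge0,\ \sum_i y_i=1,\ \alpha_i\in\D,\ \alpha_i^{\Gamma_i}\succeq0\Big\}.
\]
Given $\rho\in\D$, the problem is to attain
\begin{equation}\label{problem}
\dist(\rho,\M)=\min_{\sigma\in\M}\|\rho-\sigma\|.
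\end{equation}
Here $\|\cdot\|$ is the Frobenius norm, with inner product $\ip{\cdot}{\cdot}$, and $\|\cdot\|_\op$ is the operator norm. The objective in \cite{fhc} is $f=\frac12\|\rho-\sigma\|^2$, with real matrices. Our results cover that setting: for real $\rho$, replacing each $\alpha_i$ by its real part preserves feasibility and does not increase the error.

When one cut $A|B$ is fixed, $\Gamma$ is the transposition of $A$, and $X_A,X_B$ are the marginals of $X$. The map $\Gamma$ is a self-adjoint isometry that preserves the trace. We call $X$ PPT if $X\succeq0$ and $X^\Gamma\succeq0$.

\begin{lemma}[Reduction criterion \cite{hh}]\label{lem:red}
If $X$ is PPT, then $X\preceq X_A\otimes I$ and $X\preceq I\otimes X_B$.
\end{lemma}

\subsection{Optimization Preliminaries}

Write $Y=Y_+-Y_-$ for the decomposition of a Hermitian matrix into its positive and negative parts, and $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. Put $\Q=\{q\succeq0:\|q\|\le1\}$. We measure the violation of the PPT constraint by
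\begin{equation}\label{nu}
\nu(X)=\|(X^\Gamma)_-\|=\min_{P\succeq0}\|X^\Gamma-P\|=\max_{q\in\Q}\,\bigl(-\ip{q}{X^\Gamma}\bigr),
\end{equation}
and write $\nu_i$ when the cut is $i$. If $T=F\otimes F'$ and $\tilde T=\bar F\otimes F'$, then $(TXT^*)^\Gamma=\tilde TX^\Gamma\tilde T^*$. Hence local maps preserve the PPT property, and
\begin{equation}\label{local}
\nu(TXT^*)\le\nu(X)\qquad\text{whenever }\|F\|_\op,\|F'\|_\op\le1.
\end{equation}
Two positive semidefinite matrices of trace at most one are within distance $\sqrt2$, and every state is within distance $1$ of $I/D$.

We count arithmetic operations at unit cost and charge $O(k^3)$ for a spectral decomposition of order $k$. Logarithms are natural.

\section{The Approximation Method}\label{sec:method}

By \eqref{nu}, a state $X$ is at distance at least $\nu(X)$ from the PPT states. Our method rests on the following converse, proved in Appendix \ref{app:eb}.

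\begin{theorem}[Error bound]\label{thm:eb}
For every state $X$ and every cut, one can compute with $O(D^3)$ operations a PPT state $\mathcal R(X)$ such that
\[
\|X-\mathcal R(X)\|\le\min\bigl\{2D^{3/4}\nu(X),\ 10\,\nu(X)^{1/3}\bigr\}.
\]
\end{theorem}

Use the variables $X_i=y_i\alpha_i$, in which the problem is convex \cite{jmg}. For $0<\tau\le1$, consider the model
\begin{equation}\label{model}
\min\ \Psi(X)=\tau\Big\|\rho-\sum_iX_i\Big\|+\sum_i\nu_i(X_i)
\qquad\text{s.t.}\quad X_i\succeq0,\quad\sum_i\tr X_i=1.
\end{equation}
Let $\mathcal W$ be the ball of Hermitian matrices with $\|W\|\le\tau$. Then $\Psi(X)$ is the maximum, over $W\in\mathcal W$ and $q_1,\dots,q_m\in\Q$, of
\[
\mathcal L(X;W,q)=\ip{W}{\rho}-\sum_i\ip{W+q_i^{\Gamma_i}}{X_i}.
\]

Start from $y_i^0=1/m$, $\alpha_i^0=I/D$ and $W^0=W^{-1}=q_i^0=q_i^{-1}=0$. Abbreviate
\[
G_i^k=W^k+(q_i^k)^{\Gamma_i},\qquad H_i^k=2G_i^k-G_i^{k-1},\qquad
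e_i^k=\tfrac12\bigl(\|q_i^k\|^2-\|q_i^{k-1}\|^2\bigr).
\]
For $k=0,\dots,N-1$ and all cuts $i$, the iteration is
\begin{align}
\alpha_i^{k+1}&=\Pi_\D\bigl(\alpha_i^k+\tfrac14H_i^k\bigr),\label{it:a}\\
v_i^k&=\tfrac14\ip{H_i^k}{\alpha_i^{k+1}}-\tfrac12\|\alpha_i^{k+1}-\alpha_i^k\|^2-e_i^k,\label{it:v}\\
y_i^{k+1}&=\frac{y_i^k\exp(v_i^k/24)}{\sum_jy_j^k\exp(v_j^k/24)},\qquad X_i^{k+1}=y_i^{k+1}\alpha_i^{k+1},\label{it:y}\\
W^{k+1}&=\Pi_{\mathcal W}\Bigl(W^k+\tfrac14\bigl(\rho-\textstyle\sum_iX_i^{k+1}\bigr)\Bigr),\label{it:w}\\
q_i^{k+1}&=\Pi_\Q\Bigl(\frac{y_i^k}{y_i^{k+1}}\,q_i^k-\tfrac14(\alpha_i^{k+1})^{\Gamma_i}\Bigr).\label{it:q}
\end{align}
Let bars denote averages over $k=1,\dots,N$, and let $\mathcal R_i$ be the rounding map for cut $i$. The output is
\begin{equation}\label{output}
\sigma=\sum_i\bar y_i\,\mathcal R_i(\bar X_i/\bar y_i),\qquad
h=\max_i\lambda_{\max}(\bar G_i),\qquad
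\ell=\frac{\ip{\bar W}{\rho}-h}{\tau}.
\end{equation}

\begin{theorem}[Global optimality and iteration complexity]\label{thm:main}
Let $\rho\in\D$ and $0<\epsilon\le1$, and set
\[
\tau=\max\Bigl\{\frac1{2D^{3/4}},\frac{\epsilon^2}{625}\Bigr\},\qquad
N=\Bigl\lceil\frac{134\,n}{\tau\epsilon}\Bigr\rceil
=O\Bigl(n\min\Bigl\{\frac{D^{3/4}}{\epsilon},\frac1{\epsilon^3}\Bigr\}\Bigr).
\]
Then \eqref{output} expresses $\sigma$ as a convex combination of bi-PPT states, and
\[
\ell\le\dist(\rho,\M)\le\|\rho-\sigma\|\le\ell+\epsilon.
\]
If $\ell>0$, then $hI-\bar W$ is a fully decomposable witness for $\rho$: for each $i$ it has the form $P_i+Q_i^{\Gamma_i}$ with $P_i,Q_i\succeq0$, and its expectation in $\rho$ is negative.

If instead $\tau=1/(2D^{3/4})$ is fixed and $N\to\infty$, then $\sigma$ converges to the unique minimizer of \eqref{problem}.
\end{theorem}

In particular, $f$ exceeds its global minimum by at most $\sqrt2\,\epsilon$, and $f\le\epsilon^2/2$ when $\rho$ is decomposable. No rank or nondegeneracy assumption is made.

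\subsection{Subproblems}

Step \eqref{it:a} diagonalizes a matrix and projects its eigenvalues onto the probability simplex. Step \eqref{it:q} uses $\Pi_\Q(Y)=Y_+/\max\{1,\|Y_+\|\}$, and the projection in \eqref{it:w} is a rescaling. One iteration therefore needs $2m$ spectral decompositions, as LPADMM does, and no quadratic program for the weights. Forming \eqref{output} costs $O(mD^3)$, the order of one more iteration.

\subsection{Large Systems}

When $D$ is large compared with $1/\epsilon$, spectral decompositions of order $D$ can be avoided. The method of Appendix \ref{app:fast} stores only low-rank factors and solves each PPT subproblem on local subspaces of dimension $O(1/\epsilon^2)$.

\begin{theorem}[Arithmetic complexity]\label{thm:fast}
Given access to the entries of $\rho\in\D$ and $0<\epsilon\le1$, a randomized algorithm using $mD\poly(1/\epsilon)$ operations returns a number $\hat d$ and a convex combination $\sigma$ of $O(1/\epsilon^2)$ bi-PPT states, each in factored form. With probability at least $0.99$,
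\[
\|\rho-\sigma\|\le\dist(\rho,\M)+\epsilon,\qquad|\hat d-\dist(\rho,\M)|\le\epsilon.
\]
It reads $O(D/\epsilon^2)$ entries of $\rho$. A deterministic algorithm achieves the same accuracy with $D^2\poly(1/\epsilon)$ operations. Both polynomials are independent of $n$ and of the local dimensions. For $\epsilon<1/2$, any algorithm that finds such a $\sigma$ with probability $0.99$ must read $\Omega(D)$ entries in the worst case.
\end{theorem}

\section{Examples}\label{sec:ex}

The first example explains why we measure accuracy by the optimality gap instead of a stationarity residual.

\begin{example}\label{ex:stat}
Take three qubits and $\rho=|0\rangle\langle0|_A\otimes\Phi_{BC}$, where $\Phi$ is a Bell state. Then $\rho\in\M$. After its auxiliary variables are eliminated, the model of \cite{fhc} with penalty parameter $\xi$ minimizes
\[
\tfrac12\Big\|\rho-\sum_iy_i\alpha_i\Big\|^2+\sum_i\pi_i(\alpha_i),\qquad
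\pi_i(\alpha)=\tfrac\xi2\bigl[\nu_i(\alpha)^2+\tfrac18(\tr\alpha-1)^2\bigr],
\]
over probability vectors $y$ and matrices $\alpha_i\succeq0$. Let $\beta$ minimize $\frac12\|\rho-\beta\|^2+\pi_B(\beta)$ over $\beta\succeq0$. Take $y=(0,1,0)$ and the components $(I/8,\beta,I/8)$.

Each component is optimal when the other variables are fixed. The optimality of $\beta$ and the convexity of $\pi_B$ give
$\ip{\rho-\beta}{I/8-\beta}\le\pi_B(I/8)-\pi_B(\beta)\le0$,
which is the stationarity condition for $y$. So this point is stationary for every $\xi$. Comparison with $I/8$ gives $\pi_B(\beta)\le1/2$, hence $\nu_B(\beta)\le\xi^{-1/2}$. Since $\nu_B(\rho)=1/2$, the error is $\|\rho-\beta\|\ge1/2-\xi^{-1/2}$, although the optimal error is zero.
\end{example}

The second example shows that a dimension-free error bound cannot be linear. Its exponent is at most $1/2$.

\begin{example}\label{ex:half}
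For $r\ge2$, work in $\mathbb C^{r+1}\otimes\mathbb C^{r+1}$, with $j,l$ running from $1$ to $r$. Let
\[
\psi=|00\rangle+\frac1r\sum_j|jj\rangle,\qquad
\Omega=\psi\psi^*+\frac1r\sum_j\bigl(|0j\rangle\langle0j|+|j0\rangle\langle j0|\bigr),
\]
and let $X=\Omega/(3+1/r)$, which is a state. The only block of $\Omega^\Gamma$ with negative eigenvalues is $r^{-2}$ times the swap on the span of the vectors $|jl\rangle$. Thus $\nu(X)\le1/r$.

Put $z(Y)=\operatorname{Re}\sum_jY_{00,jj}$, so that $z(X)\ge2/7$. Let $\sigma$ be a PPT state. The $2\times2$ principal minors of $\sigma^\Gamma$, together with the positivity of $\sigma$ on $|00\rangle-\sum_j|jj\rangle$, give
\[
2z(\sigma)\le\sum_j(\sigma_{0j,0j}+\sigma_{j0,j0}),\qquad
2z(\sigma)\le\sigma_{00,00}+\sum_{j,l}\sigma_{jj,ll}\le\sigma_{00,00}+\sum_{j,l}\sigma_{jl,jl}.
\]
Adding these yields $z(\sigma)\le1/4$. As $|z(Y)|\le\sqrt r\,\|Y\|$, we obtain $\|X-\sigma\|\ge1/(28\sqrt r)$.
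\end{example}

\section{Conclusion}\label{sec:con}

The nearest bi-PPT mixture can be computed to global accuracy $\epsilon$, with exact feasibility and a certificate, in a number of spectral iterations bounded in terms of $n$ and $\epsilon$ alone. For fixed $n$ and $\epsilon<1/2$, the randomized arithmetic complexity of the problem is $\Theta(D)$.

These are worst-case guarantees. We have not optimized the constants or tested the methods numerically, and interior-point methods retain the better dependence on $\epsilon$ at very high accuracy. The best exponent in the dimension-free error bound lies between $1/3$ and $1/2$, and determining it remains open.

\appendix

\section{The Error Bound}\label{app:eb}

Adding a multiple of the identity repairs a violation $\nu$, but may add trace of order $D\nu$. We first filter the state down to bounded local dimension. The filter changes the state little in Frobenius norm, yet it removes enough trace to pay for the repair. The first lemma, a stable form of the reduction criterion, controls the effect of the filter.

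\begin{lemma}\label{lem:stable}
If $X\succeq0$, $\tr X\le1$ and $0<t\le1$, then
\[
\|X\|_\op\le\|X_A\|_\op+\frac{t^2}4+\frac{\sqrt2\,\nu(X)}t.
\]
The same holds with $X_B$ in place of $X_A$.
\end{lemma}

\begin{proof}
By \eqref{local}, all terms are invariant under local unitaries. We may thus assume that a top unit eigenvector of $X$ is $\psi=\sum_js_j|jj\rangle$ with $s_j>0$. Let $c_{jl}$ be the point of $[t,1/t]$ nearest to $s_j/s_l$, so that $c_{jl}c_{lj}=1$. Define
\[
M=\sum_{j,l}s_js_lc_{jl}\,|jl\rangle\langle jl|,\qquad Q=M-(\psi\psi^*)^\Gamma.
\]
The nonzero blocks of $Q$ act on the pairs $|jl\rangle,|lj\rangle$ with $j<l$ and equal
\[
s_js_l\begin{pmatrix}c_{jl}&-1\\-1&1/c_{jl}\end{pmatrix}.
\]
Each is positive semidefinite of rank one, with trace at most $2s_js_l/t$. Hence $Q\succeq0$ and $\|Q\|^2\le4t^{-2}\sum_{j<l}s_j^2s_l^2\le2/t^2$.

Also $s_js_lc_{jl}\le\max\{s_j^2,ts_js_l\}\le s_j^2+t^2/4$, which gives $\ip MX\le\|X_A\|_\op+t^2/4$. Since $M^\Gamma=M$, we have $\|X\|_\op=\ip MX-\ip Q{X^\Gamma}$, and \eqref{nu} proves the claim. The two partial transposes of $X$ have the same spectrum, so the statement for $B$ follows by symmetry.
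\end{proof}

The second lemma bounds the cost of the repair. The matrices $Z_\psi$ in its proof are a variant of the construction of Vidal and Tarrach for the robustness of pure states \cite{vt}.

\begin{lemma}\label{lem:repair}
Let $E\succeq0$ be supported on a product of local subspaces of dimensions $r$ and $R$, in either order, with $r\le R$. One can compute with $O(D^3)$ operations a PPT matrix $Z\succeq E$ such that
\[
\tr Z\le r\sqrt{2R}\,\|E\|,\qquad\|Z\|\le\sqrt{2R}\,\|E\|.
\]
\end{lemma}

\begin{proof}
For $E=0$ take $Z=0$. For a unit vector $\psi$ in the product subspace, with reduced states $\psi_A,\psi_B$, put
\[
Z_\psi=\psi\psi^*+\psi_A^{1/2}\otimes\psi_B^{1/2}\succeq\psi\psi^*.
\]
In Schmidt bases, $Z_\psi^\Gamma=\sum_{j,l}s_js_l(|jl\rangle\langle jl|+|jl\rangle\langle lj|)\succeq0$. So $Z_\psi$ is PPT, $\|Z_\psi\|\le2$, and $\tr Z_\psi=1+(\sum_js_j)^2\le2r$.

Let $E=\sum_k\lambda_k\psi_k\psi_k^*$ be a spectral decomposition, and let $P$ be the projector onto the product subspace. Set
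\[
\theta=\frac{\|E\|}{\sqrt{2R}},\qquad Z=\theta P+\sum_k(\lambda_k-\theta)_+Z_{\psi_k}.
\]
Then $Z$ is PPT and $Z\succeq E$. The inequality $(\lambda-\theta)_+\le\lambda^2/(4\theta)$ gives $S:=\sum_k(\lambda_k-\theta)_+\le\sqrt{2R}\,\|E\|/4$. The two bounds now follow from $\tr Z\le\theta rR+2rS$ and $\|Z\|\le\theta\sqrt{rR}+2S$. Each $Z_{\psi_k}$ can be formed with $O(D^2)$ operations from a thin singular value decomposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eb}]
Write $\nu=\nu(X)$, and assume $\nu>0$, since otherwise we return $X$. We construct one PPT state for each bound and let $\mathcal R(X)$ be the nearer one.

\emph{The linear bound.} Apply Lemma \ref{lem:repair} to $E=(X^\Gamma)_-$ on the whole space. Here $rR=D$ and $r\le\sqrt D$, so $\tr Z\le\sqrt2D^{3/4}\nu$. The state $(X+Z^\Gamma)/(1+\tr Z)$ is PPT. It mixes $X$ with another state that has weight at most $\tr Z$, so its distance from $X$ is at most $\sqrt2\tr Z\le2D^{3/4}\nu$.

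\emph{The filter.} If $\nu\ge10^{-3}$, the state $I/D$ satisfies the second bound. Otherwise put $t=(2\nu)^{1/3}<1/7$. Let $\varphi(x)=\sqrt{1-t^2/x}$ for $x>t^2$, and $\varphi(x)=0$ for $0\le x\le t^2$. Then
\begin{equation}\label{phi}
x(1-\varphi(x))^2\le x(1-\varphi(x)^2)=\min\{x,t^2\}.
\end{equation}
Define $F_A=\varphi(X_A)$, $F_B=\varphi(X_B)$, $T=F_A\otimes F_B$ and $X'=TXT$.

Let $K_A=(I-F_A)\otimes I$. By \eqref{phi}, the $A$-marginal of $K_AXK_A$ has operator norm at most $t^2$. By \eqref{local}, $\nu(K_AXK_A)\le t^3/2$. Lemma \ref{lem:stable} therefore gives $\|K_AXK_A\|_\op\le(1+\frac14+\frac1{\sqrt2})t^2\le2t^2$, and
\[
\|K_AX\|\le\|K_AX^{1/2}\|_\op\,\|X^{1/2}\|\le\sqrt2\,t.
\]
The same holds for $K_B=I\otimes(I-F_B)$. Since $I-T=K_A+(F_A\otimes I)K_B$ and $X-X'=(I-T)X+TX(I-T)$, we obtain
\begin{equation}\label{filter}
\|X-X'\|\le4\sqrt2\,t.
\end{equation}

\emph{The removed trace.} Put $L=1-\tr X'$ and $L_A=\tr[(I-F_A^2)X_A]$, and define $L_B$ likewise. Because $0\preceq F_A,F_B\preceq I$, we have $\max\{L_A,L_B\}\le L\le L_A+L_B$. By \eqref{phi}, $L_A$ is the sum of $\min\{x,t^2\}$ over the eigenvalues $x$ of $X_A$. There are at most $D/2$ of these, and $\min\{x,t^2\}\le t\sqrt x$. Thus
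\[
t^2\operatorname{rank}F_A\le L_A\le t\sqrt{D/2},
\]
and similarly for $B$. With $R=\max\{\operatorname{rank}F_A,\operatorname{rank}F_B\}$, it follows that
\begin{equation}\label{lost}
Rt^2\le L\le\min\{1,\,t\sqrt{2D}\}.
\end{equation}

\emph{The repair.} The matrix $E=(X'^\Gamma)_-$ is supported on the range of $\bar F_A\otimes F_B$, and $\|E\|\le t^3/2$ by \eqref{local}. Since $\sqrt R\,t\le1$, Lemma \ref{lem:repair} gives a PPT matrix $Z\succeq E$ with $\tr Z\le Rt^2\le L$ and $\|Z\|\le t^2$. Hence
\[
X''=X'+Z^\Gamma+(L-\tr Z)\,I/D
\]
is a PPT state. By \eqref{filter} and \eqref{lost},
\[
\|X-X''\|\le4\sqrt2\,t+t^2+\sqrt2\,t\le7.3\,t\le10\,\nu^{1/3}.
\]
Both constructions take $O(D^3)$ operations.
\end{proof}

\section{Convergence Analysis}\label{app:conv}

We show that the duality gap of \eqref{model} is $O(n/N)$. For any sequence write $\Delta u^k=u^k-u^{k-1}$, and for tuples write $\ip GX=\sum_i\ip{G_i}{X_i}$. For $k\ge1$, define nonnegative numbers by
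\[
a_k^2=\sum_iy_i^k\|\Delta\alpha_i^k\|^2,\quad
b_k^2=\sum_iy_i^{k-1}\|\Delta q_i^k\|^2,\quad
\chi_k^2=\sum_i\frac{(\Delta y_i^k)^2}{y_i^{k-1}},\quad
w_k=\|\Delta W^k\|.
\]
The definitions give $\|G_i^k\|\le2$, $\|H_i^k\|\le6$, $e_i^0=0$ and $|e_i^k|\le\min\{\frac12,\|\Delta q_i^k\|\}$.

\begin{lemma}[Stability of the weights]\label{lem:weights}
For $k\ge1$, we have $y_i^k\le1.2\,y_i^{k-1}$. Moreover, $\kappa_k:=\sum_iy_i^k\log(y_i^k/y_i^{k-1})$ satisfies $24\kappa_k\ge10\chi_k^2$.
\end{lemma}

\begin{proof}
By \eqref{it:a} and \eqref{it:v},
\begin{equation}\label{vmax}
v_i^k+e_i^k=\max_{\alpha\in\D}\bigl\{\tfrac14\ip{H_i^k}\alpha-\tfrac12\|\alpha-\alpha_i^k\|^2\bigr\}\in[-\tfrac32,\tfrac32].
\end{equation}
Thus $|v_i^k|\le2$, and one step multiplies a weight by at most $\exp(1/6)<1.2$. For $0<u\le1.2$, Taylor's formula gives $u\log u-u+1\ge(u-1)^2/2.4$. Apply this to $u=y_i^k/y_i^{k-1}$, multiply by $y_i^{k-1}$, and sum over $i$.
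\end{proof}

\begin{lemma}[Primal updates]\label{lem:primal}
For every cut $j$ and every $\alpha\in\D$,
\begin{multline*}
\frac14\sum_{k=0}^{N-1}\bigl[\ip{H_j^k}\alpha-\ip{H^k}{X^{k+1}}\bigr]\\
\le1+24\log m-\sum_{k=1}^N\bigl(\tfrac12a_k^2+10\chi_k^2\bigr)-\sum_{k=1}^{N-1}\sum_iy_i^{k+1}e_i^k.
\end{multline*}
\end{lemma}

\begin{proof}
Strong concavity in \eqref{vmax} gives
\[
\tfrac14\ip{H_j^k}\alpha\le v_j^k+e_j^k+\tfrac12\|\alpha-\alpha_j^k\|^2-\tfrac12\|\alpha-\alpha_j^{k+1}\|^2.
\]
When summed over $k$, the terms $e_j^k$ telescope to at most $1/2$, and so do the squared distances. By \eqref{it:y}, the quantity $v_i^k-24\log(y_i^{k+1}/y_i^k)$ does not depend on $i$. Averaging it with the weights $y_i^{k+1}$ and using \eqref{it:v}, we find
\[
v_j^k=24\log\frac{y_j^{k+1}}{y_j^k}-24\kappa_{k+1}+\tfrac14\ip{H^k}{X^{k+1}}-\tfrac12a_{k+1}^2-\sum_iy_i^{k+1}e_i^k.
\]
Sum over $k$, and use $y_j^N/y_j^0\le m$ and Lemma \ref{lem:weights}.
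\end{proof}

\begin{lemma}[Dual updates]\label{lem:dual}
For every $W\in\mathcal W$ and $q\in\Q^m$,
\[
\frac14\sum_{k=1}^N\bigl[\mathcal L(X^k;W,q)-\mathcal L(X^k;W^k,q^k)\bigr]
\le\frac34-\frac12\sum_{k=1}^N(w_k^2+b_k^2)+\sum_{k=1}^N\sum_iy_i^{k-1}e_i^k.
\]
\end{lemma}

\begin{proof}
The optimality condition of the projection \eqref{it:w} gives
\[
\tfrac14\ip{W-W^k}{\rho-\textstyle\sum_iX_i^k}\le\tfrac12\|W-W^{k-1}\|^2-\tfrac12\|W-W^k\|^2-\tfrac12w_k^2.
\]
Put $B_i^k=y_i^k\ip{q_i^k}{q_i-q_i^k}$. The optimality condition of \eqref{it:q}, multiplied by $y_i^k$, gives
\begin{align*}
\tfrac14\ip{q_i^k-q_i}{(X_i^k)^{\Gamma_i}}
&\le\ip{y_i^kq_i^k-y_i^{k-1}q_i^{k-1}}{q_i-q_i^k}\\
&=B_i^k-B_i^{k-1}+y_i^{k-1}\ip{q_i^{k-1}}{\Delta q_i^k}\\
&=B_i^k-B_i^{k-1}+y_i^{k-1}\bigl(e_i^k-\tfrac12\|\Delta q_i^k\|^2\bigr).
\end{align*}
Add these inequalities over $i$ and $k$, and use $\|W\|\le1$, $B_i^0=0$ and $B_i^N\le y_i^N/4$.
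\end{proof}

\begin{proposition}[Duality gap]\label{prop:gap}
For all $0<\tau\le1$ and $N\ge1$,
\[
\Psi(\bar X)-\tau\ell\le\frac{96\log m+17}N\le\frac{67\,n}N.
\]
\end{proposition}

\begin{proof}
Choose $W,q$ with $\mathcal L(\bar X;W,q)=\Psi(\bar X)$, and $j,\alpha$ with $\ip{\bar G_j}\alpha=h$. Then
\[
N\bigl(\Psi(\bar X)-\tau\ell\bigr)=\sum_{k=1}^N\bigl[\mathcal L(X^k;W,q)-\mathcal L(X^k;W^k,q^k)\bigr]
+\sum_{k=1}^N\bigl[\ip{G_j^k}\alpha-\ip{G^k}{X^k}\bigr].
\]
We have $G^{k+1}-H^k=\Delta G^{k+1}-\Delta G^k$ and $\Delta G^0=0$. Summation by parts turns the last sum into
\[
\sum_{k=0}^{N-1}\bigl[\ip{H_j^k}\alpha-\ip{H^k}{X^{k+1}}\bigr]
+\sum_{k=1}^{N-1}\ip{\Delta G^k}{\Delta X^{k+1}}
+\ip{\Delta G_j^N}\alpha-\ip{\Delta G^N}{X^N}.
\]
The two boundary terms total at most $8$. Apply Lemmas \ref{lem:primal} and \ref{lem:dual}, and use $\sum_iy_i^{N-1}e_i^N\le1/2$. This yields
\begin{equation}\label{sum}
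\frac N4\bigl(\Psi(\bar X)-\tau\ell\bigr)\le24\log m+\frac{17}4+\sum_{k=1}^{N-1}E_k
-\sum_{k=1}^N\Bigl[\frac{a_k^2+b_k^2+w_k^2}2+10\chi_k^2\Bigr],
\end{equation}
where
\[
E_k=\tfrac14\ip{\Delta G^k}{\Delta X^{k+1}}+\sum_i(y_i^{k-1}-y_i^{k+1})e_i^k.
\]

To bound $E_k$, note that $\|\Delta G_i^k\|\le w_k+\|\Delta q_i^k\|$ and $\|\Delta X_i^{k+1}\|\le y_i^{k+1}\|\Delta\alpha_i^{k+1}\|+|\Delta y_i^{k+1}|$. By Lemma \ref{lem:weights}, both $y_i^k$ and $y_i^{k+1}$ are at most $1.2^2y_i^{k-1}$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
\ip{\Delta G^k}{\Delta X^{k+1}}&\le1.2\,(w_k+b_k)(a_{k+1}+\chi_{k+1}),\\
\sum_i|y_i^{k-1}-y_i^{k+1}|\,|e_i^k|&\le b_k(\chi_k+1.2\,\chi_{k+1}).
\end{align*}
Now use $1.5\,b_k\chi_{k+1}\le0.15\,b_k^2+3.75\,\chi_{k+1}^2$ and $b_k\chi_k\le b_k^2/8+2\chi_k^2$, and apply $xy\le(x^2+y^2)/2$ to the other three products. We obtain
\[
E_k\le0.3\,w_k^2+0.425\,b_k^2+0.3\,a_{k+1}^2+2\chi_k^2+3.9\,\chi_{k+1}^2.
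\]
So the last sum in \eqref{sum} dominates $\sum_kE_k$, which proves the first inequality. The second follows from $\log m\le(n-1)\log2$.
\end{proof}

\section{Iteration Complexity}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:eb}, $\sigma\in\M$. For each cut,
\[
hI-\bar W=(hI-\bar G_i)+\bar q_i^{\,\Gamma_i},\qquad hI-\bar G_i\succeq0,\quad\bar q_i\succeq0,
\]
and $\ip{hI-\bar W}\rho=-\tau\ell$. This proves the statement about the witness. It also shows that $\ip{\bar W}{\sigma'}\le h$ for every $\sigma'\in\M$. Hence $\tau\ell\le\ip{\bar W}{\rho-\sigma'}\le\tau\|\rho-\sigma'\|$, and so $\ell\le\dist(\rho,\M)$.

Let $V=\sum_i\nu_i(\bar X_i)=\sum_i\bar y_i\,\nu_i(\bar X_i/\bar y_i)$. Theorem \ref{thm:eb} and the concavity of the cube root give
\[
\Big\|\sigma-\sum_i\bar X_i\Big\|\le\min\{2D^{3/4}V,\ 10V^{1/3}\}\le\frac V\tau+\frac\epsilon2.
\]
The last inequality is immediate when $\tau=1/(2D^{3/4})$. When $\tau=\epsilon^2/625$, it follows from the arithmetic--geometric mean inequality:
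\[
\frac{625V}{\epsilon^2}+\frac\epsilon4+\frac\epsilon4\ge3\Bigl(\frac{625V}{16}\Bigr)^{1/3}\ge10V^{1/3}.
\]
By Proposition \ref{prop:gap} and the choice of $N$,
\[
\|\rho-\sigma\|\le\frac{\Psi(\bar X)}\tau+\frac\epsilon2\le\ell+\frac{67\,n}{\tau N}+\frac\epsilon2\le\ell+\epsilon.
\]

For $\tau=1/(2D^{3/4})$ the term $\epsilon/2$ is not needed, so $\|\rho-\sigma\|\le\dist(\rho,\M)+134\,nD^{3/4}/N$ for every $N$. The projection $\sigma^*$ of $\rho$ onto the compact convex set $\M$ satisfies $\|\sigma-\sigma^*\|^2\le\|\rho-\sigma\|^2-\|\rho-\sigma^*\|^2$. Thus $\sigma\to\sigma^*$.
\end{proof}

\section{Arithmetic Complexity}\label{app:fast}

For an orthogonal projector $P$, write $P^\perp=I-P$. The first lemma restricts linear optimization over PPT states to small local subspaces. Marginals of a squared matrix were used in \cite{bm} to select such subspaces for separable states. Here the reduction criterion takes the place of separability.

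\begin{lemma}[Local compression]\label{lem:compress}
Let $W$ be Hermitian, let $\eta\ge0$, and let $P_A,P_B$ be local projectors with
\[
\|P_A^\perp(W^2)_AP_A^\perp\|_\op\le\eta^2,\qquad\|P_B^\perp(W^2)_BP_B^\perp\|_\op\le\eta^2.
\]
Let $U_A,U_B$ be their ranges, each enlarged by one orthogonal unit vector unless it is the whole local space. For every PPT state $\alpha$, there is a PPT state $\alpha'$ supported on $U_A\otimes U_B$ with $\ip W{\alpha'}\ge\ip W\alpha-5\eta$.
\end{lemma}

\begin{proof}
Put $P=P_A\otimes I$. By Lemma \ref{lem:red},
\[
\|WP^\perp\alpha^{1/2}\|^2=\ip{P^\perp W^2P^\perp}\alpha\le\ip{P_A^\perp(W^2)_AP_A^\perp}{\alpha_A}\le\eta^2.
\]
Since $\alpha-P\alpha P=P^\perp\alpha+P\alpha P^\perp$ and $\|\alpha^{1/2}\|\le1$, the Cauchy--Schwarz inequality gives $|\ip W{\alpha-P\alpha P}|\le2\eta$. The matrix $P\alpha P$ is PPT with trace at most one. The same argument shows that compressing it by $I\otimes P_B$ costs at most another $2\eta$.

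If trace has been lost, one of the projectors, say $P_A$, is not the identity. Let $u$ be the vector added to its range, take any unit vector $v\in U_B$, and put $x=u\otimes v$. Then
\[
|x^*Wx|^2\le x^*W^2x\le u^*(W^2)_Au\le\eta^2.
\]
Placing the missing trace on the product state $xx^*$ costs at most $\eta$.
\end{proof}

The projectors are supplied by Liberty's Frequent Directions algorithm \cite{liberty}. We recall its short proof.

\begin{lemma}\label{lem:sketch}
Given $C\in\mathbb C^{a\times c}$ and an integer $r\ge1$, one can compute with $ac\poly(r)$ operations the range of a projector $P$ of rank at most $r$ such that $\|P^\perp CC^*P^\perp\|_\op\le\|C\|^2/r$.
\end{lemma}

\begin{proof}
Start from $S=0$. For each column $x$ of $C$, replace $S$ by $(S+xx^*-\theta I)_+$, where $\theta$ is the $(r+1)$-st largest eigenvalue of $S+xx^*$, or $0$ if $a\le r$. The rank stays at most $r$, so a step in factored form costs $a\poly(r)$. Each step discards a positive semidefinite matrix of operator norm at most $\theta$ and trace at least $r\theta$. At the end, therefore, $0\preceq CC^*-S\preceq(\|C\|^2/r)I$. Let $P$ project onto the range of $S$.
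\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Put $\zeta=\epsilon/4$ and $r=\lceil100/\zeta^2\rceil$.

\emph{Step 1: a low-rank target.} We construct $\tilde\rho\succeq0$ of rank $\poly(1/\zeta)$ with $\tr\tilde\rho\le1$ and $\|\rho-\tilde\rho\|\le\zeta$.

The randomized algorithm uses a Nystr\"om approximation \cite{dm}. Draw $r$ indices independently with probabilities $\rho_{jj}$, let $J$ be the set drawn, and store
\[
\tilde\rho=\rho_{:,J}\,(\rho_{J,J})^\dagger\,\rho_{J,:}
\]
in factored form, where $\dagger$ denotes the pseudoinverse. This reads $O(Dr)$ entries. For the analysis, let $x_j$ be the columns of $\rho^{1/2}$, and let $P$ project onto the span of those with $j\in J$. Then $\tilde\rho=\rho^{1/2}P\rho^{1/2}\preceq\rho$. The sample mean $\hat\rho$ of the matrices $x_jx_j^*/\rho_{jj}$ has expectation $\rho$, and $\mathbb E\|\rho-\hat\rho\|^2\le1/r$. Since $P^\perp\hat\rho=0$,
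\[
\|\rho-\tilde\rho\|=\|P^\perp\rho P^\perp\|\le\|\rho-\hat\rho\|.
\]
By Markov's inequality, this is at most $\zeta$ with probability at least $0.99$.

The deterministic algorithm applies Lemma \ref{lem:sketch} to $C=\rho$ with rank $r'=\lceil16/\zeta^4\rceil$, and takes $\tilde\rho=P\rho P$. Then $\|P^\perp\rho\|^2\le\|P^\perp\rho\|_\op\tr\rho\le(r')^{-1/2}$, so $\|\rho-\tilde\rho\|\le2\|P^\perp\rho\|\le\zeta$. This costs $D^2\poly(1/\zeta)$.

\emph{Step 2: linear optimization.} Let $W$ be Hermitian and given in factored form with $\poly(1/\zeta)$ columns. Its nonzero eigenpairs $(\lambda_s,\phi_s)$ can be computed with $D\poly(1/\zeta)$ operations. For a cut $A|B$, reshape each $\phi_s$ into a matrix $\Phi_s$ with rows indexed by $A$. The matrix $C=[\lambda_1\Phi_1,\lambda_2\Phi_2,\dots]$ has $D\operatorname{rank}W$ entries and satisfies $CC^*=(W^2)_A$ and $\|C\|=\|W\|$. Transposing the blocks gives the corresponding matrix for $B$.

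Lemma \ref{lem:sketch} now yields projectors that satisfy the hypothesis of Lemma \ref{lem:compress} with $\eta=\zeta\|W\|/10$. Maximizing $\ip W\alpha$ over the PPT states on $U_A\otimes U_B$ is a semidefinite program in a matrix of order at most $(r+1)^2$. An interior-point method \cite{nn}, started at the maximally mixed state, finds a feasible solution with error at most $\zeta\|W\|/2$ in $\poly(1/\zeta)$ operations. Taking the best of the $m$ cuts, we obtain with $mD\poly(1/\zeta)$ operations a bi-PPT state $\alpha(W)$ of rank at most $(r+1)^2$ such that
\begin{equation}\label{oracle}
\ip W{\alpha(W)}\ge\max_{\sigma'\in\M}\ip W{\sigma'}-\zeta\|W\|.
\end{equation}

\emph{Step 3: averaging.} We use a Gilbert-type iteration \cite{gilbert}, analyzed by Blackwell's approachability argument \cite{blackwell}. Start from a pure product state $\sigma_1$, and set
\[
W_k=\tilde\rho-\sigma_k,\qquad\sigma_{k+1}=\frac{k\sigma_k+\alpha(W_k)}{k+1}.
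\]
Let $R=\dist(\tilde\rho,\M)+\zeta$, let $Y_k$ be the projection of $W_k$ onto the ball of radius $R$ about $0$, and put $g_k=\|W_k-Y_k\|$. By \eqref{oracle}, $\ip{W_k}{\tilde\rho-\alpha(W_k)}\le R\|W_k\|$. If $g_k>0$, the right side equals $\ip{W_k}{Y_k}$, and $W_k-Y_k$ is a positive multiple of $W_k$. In all cases, therefore,
\[
\ip{W_k-Y_k}{\tilde\rho-\alpha(W_k)-Y_k}\le0.
\]
Both $\|\tilde\rho-\alpha(W_k)\|$ and $\|Y_k\|$ are at most $\sqrt2$. Hence
\[
(k+1)^2g_{k+1}^2\le\bigl\|k(W_k-Y_k)+\tilde\rho-\alpha(W_k)-Y_k\bigr\|^2\le k^2g_k^2+8,
\]
and $g_k^2\le8/k$ by induction.

Stop at $K=\lceil8/\zeta^2\rceil$, and return $\sigma=\sigma_K$ and $\hat d=\|W_K\|$. Then $\dist(\tilde\rho,\M)\le\hat d\le\dist(\tilde\rho,\M)+2\zeta$. Together with Step 1, this gives
\[
|\hat d-\dist(\rho,\M)|\le3\zeta,\qquad\|\rho-\sigma\|\le\dist(\rho,\M)+4\zeta.
\]
Each $W_k$ has a factorization with at most $\operatorname{rank}\tilde\rho+K(r+1)^2$ columns, so Step 2 applies throughout. Steps 2 and 3 cost $mD\poly(1/\epsilon)$ in total. Since $m<D$, both operation counts follow.

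\emph{Step 4: the lower bound.} Let $\rho=|x\rangle\langle x|$ for a uniformly random computational basis vector $|x\rangle$. Then $\rho\in\M$, and an output with error less than $1/2$ has $\sigma_{xx}>1/2$, which identifies $x$. An algorithm that reads at most $k$ entries identifies $x$ with probability at most $(k+1)/D$. Hence $k=\Omega(D)$.
\end{proof}

\end{document}
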